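\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}

\title{\bf CRITERION OF SUBEXPONENTIAL ERROR AMPLIFICATION IN PERIODIC LINEAR FORMATIONS WITH SCALAR CONTROLS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the constant in the internal stability estimate of a formation can be kept from growing exponentially with the number $l$ of agents. The formation has one leader and linear single-input agents. Its acyclic graph and its agent models repeat periodically. The controllers are linear, dynamic and time-invariant, with bounded orders and coefficients and a common stability margin. Let $w$ be the width (a minimum vertex cut) of the graph, and $\mu$ the largest multiplicity of an imaginary eigenvalue of the leader. An eigenvalue with positive real part forces exponential growth. If there is none, a periodic arrangement of controllers can avoid it if and only if $w\ge\mu$, and an arbitrary arrangement can if and only if $w\ge\min(\mu,2)$. Moreover, for $w\ge3$, finitely many controllers in a suitable aperiodic order then give polynomial growth, whatever the value of $\mu$.

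{\it Keywords:} formation, input-to-state stability, acyclic digraph, string instability, minimum cut, aperiodic control.
\end{abstract}

\section{Introduction}

The agents of a formation have to keep prescribed relative positions while each observes only a few others. Tanner, Pappas and Kumar \cite{tpk} described the quality of a formation by an input-to-state estimate for its errors, in order to relate the amplification of errors to the graph. Lakeyev \cite{lak} asked when controls giving such an estimate exist at all, and found the criterion for linear agents on an acyclic graph. That criterion concerns a formation of fixed size. The constant in the estimate comes from an induction over the levels of the graph and may be exponential in the number of agents. Here we ask the existence question for this constant: {\it for which agents and graphs is there a control under which it does not grow exponentially?}

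Answers are known for particular vehicle strings; see the survey \cite{ssm}. Identical vehicles with two integrators in the loop, each following its predecessor, amplify disturbances exponentially \cite{sph}. Middleton and Braslavsky \cite{mb} gave lower bounds for heterogeneous strings with limited communication range, under additional hypotheses on the settling response. Heterogeneous controllers can avoid the effect on a chain if their gains grow \cite{kd} or if no common stability margin is required \cite{pa}. Size-independent bounds are impossible for a very wide class of homogeneous sampled-data controllers \cite{fs}, but that result does not separate polynomial from exponential growth. The closest positive result is the serial consensus of Hansson and Tegling \cite{ht1,ht2}, a scalable design for $n$-th order integrators that uses neighbors up to $n$ hops away.

We solve the problem for single-input agents on all periodic acyclic graphs with one leader, and for linear time-invariant controllers with uniform bounds on order, coefficients and stability margin. Suppose that the leader has no eigenvalue with positive real part, which turns out to be necessary. The answer then depends on two integers: the width $w$ of the graph and the largest multiplicity $\mu$ of an imaginary eigenvalue of the leader.

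For controllers that repeat periodically along the formation, with any period, the criterion is $w\ge\mu$. Thus the range of serial consensus on a directed string cannot be reduced by any periodic design of this class. Without periodicity the criterion is $w\ge\min(\mu,2)$. For $w\ge3$, polynomial growth is attained with finitely many different controllers. So when $3\le w<\mu$, there is a finite stock of controllers that works in one aperiodic order and fails in every periodic order. Throughout, ``periodic'' refers to the position in the formation and never to time.

\section{Basic notions and definitions}

\hd{Definition 1.} A {\bf periodic formation} is a sequence of agents
\[
\dot x_i=A_ix_i+b_iu_i,\qquad x_i\in\R^n,\quad u_i\in\R,\quad i=1,2,\ldots
\]
Agent $1$ is the leader. Each agent $i>1$ has $b_i\ne0$ and observes a nonempty set $L_i\subseteq\{1,\ldots,i-1\}$. The pairs $(i,j)$ with $j\in L_i$ are the edges of the graph $G$, directed from $i$ to $j$. An edge carries an offset $d_{ij}\in\R^n$ and the error $z_{ij}=x_i+d_{ij}-x_j$. For some $\Pi_0\ge1$ and all large $i$,
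\[
L_{i+\Pi_0}=L_i+\Pi_0,\qquad A_{i+\Pi_0}=A_i,\qquad b_{i+\Pi_0}=b_i .
\]

Put $A=A_1$, and let $R$ be the maximum of $i-j$ over the edges. We assume throughout that, for every $l$, the first $l$ agents form a linearly internally stable formation in the sense of \cite{lak}. By \cite[Theorem 1]{lak}, this means that for $i>1$ the pairs $(A_i,b_i)$ are stabilizable and
\begin{equation}\label{lak}
b_iN_i=A-A_i,\qquad b_i\tilde k_i=A_iD_i,\qquad d_{ij}=D_i-D_j
\end{equation}
for some rows $N_i$, numbers $\tilde k_i$ and vectors $D_i$, with $D_1=0$. Set $\tilde x_i=x_i+D_i$ and, for $i>1$, $u_i=N_i\tilde x_i+\tilde k_i+v_i$. Then
\[
\dot{\tilde x}_i=A\tilde x_i+b_iv_i,\qquad z_{ij}=\tilde x_i-\tilde x_j,
\]
and $(A,b_i)$ is stabilizable. The {\bf controller} of agent $i$ is
\begin{equation}\label{ctrl}
\dot\xi_i=F_i\xi_i+\sum_{j\in L_i}J_{ij}z_{ij},\quad \xi_i(0)=0,\qquad
v_i=H_i\xi_i+\sum_{j\in L_i}K_{ij}z_{ij}.
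\end{equation}
The states $\xi_i$ are not communicated. The affine controls described in \cite[Remark 4]{lak} are the case in which $\xi_i$ is absent.

\hd{Definition 2.} A sequence of controllers (\ref{ctrl}) is an {\bf admissible control} if their orders and coefficients are bounded independently of $i$, and the eigenvalues of all the matrices
\[
\hat A_i=\begin{pmatrix}A+b_i\sum_jK_{ij}&b_iH_i\\ \sum_jJ_{ij}&F_i\end{pmatrix}
\]
lie in one half-plane ${\rm Re}\,s\le-\delta<0$. An admissible control is {\bf of finite type} if it uses finitely many different controllers, their inputs being indexed by $i-j$. It is {\bf periodic} if the sequence of controllers is eventually periodic, with any period.

\hd{Definition 3.} Let $z$ collect the errors among the first $l\ge2$ agents. The {\bf amplification} $\Gamma(l)$ of an admissible control is the least number such that
\[
\|z(t)\|\le\Gamma(l)\Bigl(\|z(0)\|+\sup_{[0,t]}|u_1|\Bigr)
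\]
for all $t\ge0$, all initial states $x_i(0)$ and all continuous $u_1$. It is {\bf exponential} if $\liminf l^{-1}\log\Gamma(l)>0$, and {\bf polynomial} if $\Gamma(l)\le l^C$ for some $C$.

\medskip
Norms are Euclidean, and $C,c$ denote positive constants independent of $l$. In the coordinates $(\tilde x_i-x_1,\xi_i)$ the closed loop is block triangular with diagonal blocks $\hat A_i$. Hence $1\le\Gamma(l)<\infty$.

Extend the periodic pattern of $G$ to a graph $\hat G$ on $\Z$. A set $X\subseteq\Z$ is {\it closed} if $L_i\subseteq X$ for every $i\in X$. A set or a path is {\it periodic} if it is invariant under the shift by a positive multiple of $\Pi_0$. A {\it cut} of $X$ is a subset that meets every two-sided infinite path lying in $X$.

\hd{Definition 4.} The {\bf width} $w$ is the least size of a cut of a nonempty closed periodic set. The number $\mu$ is the largest algebraic multiplicity of an eigenvalue of $A$ on the imaginary axis, and $\mu=0$ if there is none.

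\medskip
A tree has width $1$. The platoon with $L_i=\{i-r,\ldots,i-1\}$ has width $r$. An $n$-th order integrator has $\mu=n$.

\section{Necessary conditions}

Let $p(s)=\det(sI-A)$, and let $p_+$ be the monic factor of $p$ that contains exactly the roots with ${\rm Re}\,s\ge0$. For functions analytic at these roots, $f\equiv f'$ means that $(f-f')/p_+$ is analytic there. Let $\cR$ be the ring of real proper rational functions without poles in ${\rm Re}\,s\ge0$, and let $\|\cdot\|_\infty$ be the supremum norm on the imaginary axis. Invertible elements of $\cR$ are called units.

Put $g_i=\adj(sI-A)b_i$ for $i>1$. For uniformity of notation put $g_1=g_2$ and $v_1=0$. In Laplace transforms, (\ref{ctrl}) reads $\pi_iv_i=\sum_jk_{ij}z_{ij}$, where $\pi_i=\det(sI-F_i)$ and the $k_{ij}$ are polynomial rows. The characteristic polynomial of $\hat A_i$ is $\chi_i=p\pi_i-\sum_jk_{ij}g_i$.

\hd{Proposition 1.} {\it There are a polynomial column $g$ and real rational functions $\theta_i$, all finite and nonzero at the roots of $p_+$, such that $g_i\equiv\theta_ig$. The function $\theta_i$ depends only on $g_i$, and is a unit if all roots of $p_+$ are imaginary. For every admissible control the {\bf weights}
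$T_{ij}=-\theta_ik_{ij}g_j/(\theta_j\chi_i)$ satisfy}
\begin{equation}\label{row}
\sum_{j\in L_i}T_{ij}\equiv1 .
\end{equation}

All proofs are collected in the Appendix. Let $W_{ij}$ be the sum, over all paths from $i$ to $j$, of the products of the weights along the path, with $W_{jj}=1$. A disturbance travels along the formation at a bounded speed, and this gives the following estimate.

\hd{Proposition 2.} {\it For every admissible control there is $c>0$ with the following property. Fix $j\ge2$. For all $s$ in the strip $0<{\rm Re}\,s\le\|A\|+1$ outside a finite set,
\begin{equation}\label{low}
|W_{ij}(s)|\le C(s)\,l\,\Gamma(l)\,e^{-c(i-j){\rm Re}\,s},\qquad j\le i\le l,
\end{equation}
where $C(s)$ is locally bounded and does not depend on $i,l$.}

\medskip
Comparing (\ref{row}) with (\ref{low}) on the translates of a smallest cut, we obtain three obstructions.

\hd{Proposition 3.} {\it The amplification of an admissible control is exponential in each of the following cases:
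\begin{itemize}
\item[1)] $A$ has an eigenvalue with positive real part;
\item[2)] $w=1$ and $\mu\ge2$;
\item[3)] $w<\mu$ and the control is periodic.
\end{itemize}}

\hd{Remark 1.} If $\mu\ge2$, every admissible control has $\Gamma(l)\ge c\,l^{\mu-3/2}$; this is shown together with Proposition 2. So polynomial growth is then the best possible kind.

\section{Necessary and sufficient conditions}

There are no other obstructions.

\hd{Theorem 1.} {\it Consider a periodic formation with scalar controls in which the pairs $(A_i,b_i)$, $i>1$, are stabilizable and (\ref{lak}) holds. If $A$ has an eigenvalue with positive real part, every admissible control has exponential amplification. Otherwise:
\begin{itemize}
\item[1)] A periodic control whose amplification is not exponential exists if and only if $w\ge\mu$. In that case some periodic control has polynomial amplification.
\item[2)] An admissible control whose amplification is not exponential exists if and only if $w\ge\min(\mu,2)$. In that case some admissible control has $\Gamma(l)\le e^{C\sqrt l}$.
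\item[3)] If $w\ge\min(\mu,3)$, some control of finite type has polynomial amplification.
\end{itemize}}

In each case one sequence of controllers serves all $l$, so adding agents requires no retuning.

The controls are constructed in two steps. For the rest of this section $A$ has no eigenvalue with positive real part. Call a family in $\cR$ {\it uniform} if its members are quotients of polynomials of bounded degrees and coefficients, with monic denominators whose roots lie in one half-plane ${\rm Re}\,s\le-\delta<0$. The first step reduces the problem to a choice of weights.

\hd{Proposition 4.} {\it Put $\cW(l)=\max_{2\le j\le i\le l}\|W_{ij}\|_\infty$.
\begin{itemize}
\item[1)] Every admissible control satisfies $\Gamma(l)\le Cl^{\mu+3}\cW(l)$.
\item[2)] Every uniform family of strictly proper functions $T_{ij}$ satisfying (\ref{row}) is the family of weights of an admissible control. The controller of agent $i$ depends only on $g_i$ and on $g_j,T_{ij}$ for $j\in L_i$.
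\end{itemize}}

In the second step, disjoint paths of the graph serve as the registers of a linear program. Let $\mu\ge1$, let $q$ be the product of the distinct linear factors of $p_+$, and put
\[
\varphi=\frac{q'}{q+q'},\qquad h=(1-\varphi)^\mu .
\]
The function $q'/q=\sum_\lambda(s-\lambda)^{-1}$ has nonnegative real part for ${\rm Re}\,s\ge0$ and is imaginary on the axis. Hence $\varphi$ is a strictly proper element of $\cR$, and
\begin{equation}\label{phi}
|\varphi|^2+|1-\varphi|^2=1\quad\mbox{on the imaginary axis.}
\end{equation}
The ideal $h\cR$ consists of the functions in $\cR$ that vanish to order at least $\mu$ at the roots of $q$. In particular $h\equiv0$. By Lemma 1 of the Appendix there is a unit $\alpha_0$ such that $\tau=\varphi\alpha_0$ lies in $1+h\cR$.

Take $\nu$ registers: a main register $y$ and auxiliary registers $\eta_1,\ldots,\eta_{\nu-1}$. An {\it instruction} with coefficient $f\in\cR$ is one of
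\begin{equation}\label{ins}
\eta_a\leftarrow f\eta_a,\qquad \eta_a\leftarrow\eta_a+fhy,\qquad \omega\leftarrow\omega+f\eta_a,
\end{equation}
where $\omega$ is any register other than $\eta_a$. A {\it program} is an infinite sequence of instructions with a uniform family of coefficients, divided into {\it ticks} of $B$ instructions each. Let $U_k$ be the matrix of the $k$-th tick.

\hd{Proposition 5.} {\it Let $\mu\ge1$, $2\le\nu\le w$ and $B\ge1$. There is an integer $\kappa\ge1$, depending only on $G,\nu,B$, such that for every program some admissible control satisfies
\begin{equation}\label{prog}
\cW(l)\le C\max_{0\le k'\le k\le l}\|(\sigma U_k)\cdots(\sigma U_{k'+1})\|_\infty,\qquad\sigma=\tau^\kappa .
\end{equation}
The control is of finite type if the program has finitely many different instructions, and periodic if all its ticks are the same.}

\medskip
The factor $\sigma$ expresses the inertia of the agents. For $\mu\ge2$ its powers grow exponentially, and the program has to cancel this growth as fast as it arises. With $\mu$ registers this can be done at every tick. With three registers we do it once in about $\log k$ ticks, where $k$ is the current tick. The growth in between is exponential in $\log k$, and hence only polynomial in $k$.

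Theorem 1 has the following immediate consequences.

\hd{Corollary 1.} {\it If the graph of a formation as in Theorem 1 is a tree, an admissible control can avoid exponential amplification if and only if $A$ has no eigenvalue with positive real part and $\mu\le1$.}

\medskip
Thus trees, for which the offset condition of \cite{lak} holds automatically, are among the worst graphs for long formations.

\hd{Corollary 2.} {\it In Theorem 1, let $A$ have no eigenvalue with positive real part and let $3\le w<\mu$. Then some finite set of controllers can be arranged so that the amplification is polynomial, while every periodic control has exponential amplification.}

\section{Look-ahead platoons}

For the standard platoon, part 1) of Theorem 1 holds already in the static class of \cite{lak}.

\hd{Proposition 6.} {\it Let all agents have the same controllable pair $(A,b)$, where $A$ has no eigenvalue with positive real part, and let $L_i=\{\max(1,i-r),\ldots,i-1\}$. If $r\ge\mu$, there are constant rows $K_m$ such that the control $v_i=\sum_{m=1}^{\mu}K_mz_{i,\max(1,i-m)}$ is admissible and has polynomial amplification.}

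\medskip
For $p=s^n$ the control in the proof is the serial consensus of \cite{ht1} on a directed path.

\hd{Example 1.} Take $n$-th order integrators, $n\ge2$, each observing $r$ predecessors. Theorem 1 gives the following table.
\begin{center}
\begin{tabular}{l|l|l}
&periodic controls&admissible controls\\ \hline
$r=1$&always exponential&always exponential\\
$r=2<n$&always exponential&$\Gamma(l)\le e^{C\sqrt l}$ attainable\\
$3\le r<n$&always exponential&polynomial attainable\\
$r\ge n$&polynomial attainable&polynomial attainable
\end{tabular}
\end{center}

\hd{Example 2.} The period of the control may have to exceed that of the formation. Take double integrators with $L_i=\{i-3,i-2\}$ for $i\ge4$. Here $w=3$ and $\mu=2$, so some periodic control has polynomial amplification. Suppose that all distant agents use one controller, with weights $T_2=T_{i,i-2}$ and $T_3=T_{i,i-3}$, and that the amplification is not exponential. For a cut of three consecutive agents, the matrix $M$ in the proof of Proposition 3 is a power of the companion matrix of $t^3-T_2t-T_3$. By that proof, at small $s=\varepsilon>0$ the roots satisfy $|t|\le e^{-c\varepsilon}$. By (\ref{row}), the value at $t=1$ is $O(\varepsilon^2)$. So at $s=0$ the polynomial has a double root $1$ and equals $(t-1)^2(t+2)$. The root $-2$ gives a contradiction.

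\section*{Appendix}

The first lemma is a case of the classical interpolation by units \cite[Section 2.3]{vid}.

\hd{Lemma 1.} {\it Let a real rational function $f$ be finite and nonzero on a finite subset of the imaginary axis. Then some unit agrees with $f$ on this set to any prescribed order.}

\hd{Proof of Lemma 1.} We may take the set symmetric, and change the sign of $f$ so that $f(0)>0$ if $0$ belongs to it. Near the set choose a branch of $\log f$ that commutes with conjugation. As $m\to\infty$, the jets of $\exp(m^{-1}\log f)$ tend to those of $1$. For large $m$ they are therefore the jets of some $1+f_m$ with $f_m\in\cR$ and $\|f_m\|_\infty<1$. Take $(1+f_m)^m$. $\blacksquare$

\hd{Proof of Proposition 1.} Write the Smith form $sI-A=U\,{\rm diag}(p_1,\ldots,p_n)V$. Since $(A,b_2)$ is stabilizable, $\lambda I-A$ has rank $n-1$ at each root $\lambda$ of $p_+$. So $p_+$ divides $p_n$ and is coprime with $p/p_n$. Consequently
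\[
\adj(sI-A)=V^{-1}{\rm diag}(p/p_k)\,U^{-1}\equiv g\,e_n^TU^{-1},\qquad g=(p/p_n)V^{-1}e_n .
\]
Put $\theta_i=e_n^TU^{-1}b_i$ for $i>1$, and $\theta_1=\theta_2$. The row $e_n^TU^{-1}(\lambda)$ is a left eigenvector of $A$, so $\theta_i(\lambda)\ne0$ by the Hautus test. If all roots of $p_+$ are imaginary, replace $\theta_i$ by a congruent unit, using Lemma 1. Finally,
\[
\sum_jT_{ij}\equiv-\sum_jk_{ij}g_i/\chi_i=1-p\pi_i/\chi_i\equiv1.\qquad\blacksquare
\]

\hd{Proof of Proposition 2 and Remark 1.} Let $\mathbf A$ be the closed-loop matrix of the first $l$ agents in the coordinates $(\tilde x_i,\xi_i)$. It is banded with bounded blocks, so $\|\mathbf A\|\le a$ for some $a\ge\|A\|+1$ independent of $l$. The $(i,j)$ block of $\mathbf A^m$ vanishes for $m<\Delta=(i-j)/R$. With $c=1/(2eaR)$ this gives
\begin{equation}\label{speed}
\|(e^{t\mathbf A})_{ij}\|\le\sum_{m\ge\Delta}\frac{(at)^m}{m!}\le e^{eat-\Delta}\le e^{-\Delta/2},\qquad 0\le t\le c(i-j).
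\end{equation}

Take $u_1=0$, $\tilde x_j(0)=b_j$, and all other $\tilde x_i(0)=0$. Then $x_1=0$ and $\|z(0)\|\le C$. Summing the errors along a path to the leader gives $\|\tilde x_i(t)\|\le Cl\Gamma(l)$ for all $t$. Split the Laplace integral at $t=c(i-j)$ and use (\ref{speed}) on the first part. For $0<{\rm Re}\,s\le a$ we get
\[
\|\tilde x_i(s)\|\le C({\rm Re}\,s)^{-1}\,l\,\Gamma(l)\,e^{-c(i-j){\rm Re}\,s}.
\]
Put $\bar v_i=v_i+\delta_{ij}$, with the Kronecker symbol. Then $(sI-A)\tilde x_i=b_i\bar v_i$, so $\bar v_i$ obeys an estimate of the form (\ref{low}). The controller equations become
\[
\chi_i\bar v_i=-\sum_{m\in L_i}k_{im}g_m\bar v_m+\delta_{ij}\,p\pi_i .
\]
Hence $\theta_i\bar v_i=W_{ij}\,\theta_jp\pi_j/\chi_j$. This proves (\ref{low}) away from the zeros of $p\pi_j$ and the zeros and poles of the finitely many $\theta_i$.

For Remark 1, each imaginary eigenvalue has a single Jordan block, so $\|e^{tA}\|\ge c't^{\mu-1}$. Let $t=c(l-1)$. Take $\tilde x_i(0)=0$ for $i>1$, and a unit vector $x_1(0)$ on which $e^{tA}$ attains its norm. Then $\|z(0)\|\le C$, and $\|\tilde x_l(t)\|\le1$ by (\ref{speed}). It remains to use $\|\tilde x_l-x_1\|\le\sqrt l\,\|z\|$. $\blacksquare$

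\medskip
Call a minimal nonempty closed periodic subset of $\Z$ a {\it core}.

\hd{Lemma 2.} {\it
\begin{itemize}
\item[1)] The cores are disjoint and finite in number. From every vertex of $\hat G$ some path leads into a core.
\item[2)] If $P$ is a periodic path in a core $X$, then every vertex of $X$ can be reached from $P$ and has a path to $P$.
\item[3)] Some core has a cut of size $w$, and every core contains $w$ disjoint periodic paths.
\end{itemize}}

\hd{Proof of Lemma 2.} For a periodic path $P$, let $X(P)$ be the set of vertices reachable from it. This set is closed and periodic. Let $X$ be closed with period $\Pi$, and let $i\in X$. An infinite path from $i$ has two vertices that are congruent modulo $\Pi$. Repeating the segment between them gives a periodic path in $X$ that is reached from $i$.

Two periodic paths with a common vertex have arbitrarily large common vertices, and hence the same $X(P)$. Each of them meets $\{1,\ldots,R\}$, so there are at most $R$ sets $X(P)$. It follows that the cores are the minimal sets $X(P)$, and that every nonempty closed periodic set contains a core. Distinct cores are disjoint by minimality.

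If a vertex reaches $P$, it reaches all sufficiently small vertices of $P$. By translation it then reaches every nonempty periodic subset of $X(P)$. This proves 1). It also proves 2), since $X(P)=X$ for every periodic path in a core $X$.

A cut of a closed periodic set restricts to a cut of a core inside it, which gives the first claim of 3). Now let $X$ be a core with period $\Pi\ge R$, and let $N$ be large. A set that meets every path from $X\cap[N,N+R)$ to $X\cap(-N-R,-N]$ contains a cut of $X$. By Menger's theorem there are $w$ disjoint paths between these two sets. For every multiple $m$ of $\Pi$ in $(-N,N]$, each of these paths has exactly one edge $(i,j)$ with $j<m\le i$. The ordered list of the $w$ pairs $(i-m,j-m)$ takes a bounded number of values, so it is the same for some $m<m'$. Repeat the parts of the paths lying in $[m,m')$ with period $m'-m$. $\blacksquare$

\hd{Proof of Proposition 3.} Take a core with a cut $S_0$ of size $w$, translated into the region where $G$ and $\hat G$ agree. Let $\Pi$ be a period of the core exceeding the diameter of $S_0$, and put $S_k=S_0+k\Pi$. By Lemma 2, an infinite path starting in $S_{k+1}$ extends to a two-sided path in the core, so it meets $S_k$.

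For $i\in S_{k+1}$ and $j\in S_k$, let $(M_k)_{ij}$ be the total weight of the paths from $i$ that first meet $S_k$ at $j$ and end there. Repeated use of (\ref{row}) gives
\begin{equation}\label{M}
M_k\one\equiv\one,\qquad \one=(1,\ldots,1)^T .
\end{equation}
By admissibility, the $M_k$ are analytic and uniformly bounded in a fixed disc about each root of $p_+$. Moreover,
\[
(W_{ij})_{i\in S_k,\,j\in S_0}=M_{k-1}\cdots M_0\,(W_{ij})_{i,j\in S_0},
\]
and the last matrix is unitriangular. Let $k=l/\Pi+O(1)$ be the largest index with $\max S_k\le l$. By (\ref{low}), outside a finite set of $s$,
\begin{equation}\label{prod}
\|M_{k-1}(s)\cdots M_0(s)\|\le C(s)\,l\,\Gamma(l)\,e^{-c\Pi k\,{\rm Re}\,s}.
\end{equation}

1) Let $\lambda$ be an eigenvalue with ${\rm Re}\,\lambda>0$. At $\lambda$ the product has norm at least $1$, by (\ref{M}). Apply (\ref{prod}) on a small circle about $\lambda$ and use the maximum principle. This gives $1\le Cl\Gamma(l)e^{-c\Pi k\,{\rm Re}\,\lambda/2}$.

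In the other two cases let $\lambda$ be an imaginary eigenvalue of multiplicity $\mu$, and take $s=\lambda+\varepsilon$ with small $\varepsilon>0$.

2) The $M_k$ are scalars, and $|M_k(s)-1|\le C_1\varepsilon^2$ uniformly in $k$. The left side of (\ref{prod}) is therefore at least $e^{-2C_1\varepsilon^2k}$. Fix $\varepsilon$ with $2C_1\varepsilon<c\Pi$.

3) Choose $S_0$ and $\Pi$ so that all $M_k$ equal one matrix $M$. Suppose that $\liminf l^{-1}\log\Gamma(l)=0$. Then (\ref{prod}) shows that the spectral radius of $M(s)$ is at most $e^{-c\Pi\varepsilon}$, and so
\[
|\det(I-M(s))|\ge(1-e^{-c\Pi\varepsilon})^w .
\]
By (\ref{M}), the sum of the columns of $I-M(s)$ is $O(\varepsilon^\mu)$, and hence so is the determinant. Letting $\varepsilon\to0$ gives $\mu\le w$. $\blacksquare$

\hd{Proof of Proposition 4.} 1) First let $u_1=0$ and $\|z(0)\|\le1$. We have
\begin{equation}\label{z}
p\,z_{ij}=g_iv_i-g_jv_j+\adj(sI-A)z_{ij}(0).
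\end{equation}
Substitution into the controller equations gives $\theta_iv_i=\sum_jT_{ij}\theta_jv_j+f_i$, where $f_i=\theta_i\chi_i^{-1}\sum_jk_{ij}\adj(sI-A)z_{ij}(0)$. Therefore $\theta_iv_i=\sum_{j=2}^iW_{ij}f_j$. For a small $\delta\in(0,1)$, the functions $T_{ij}$, $f_i$ and $\theta_i^{\pm1}$ are analytic and uniformly bounded in ${\rm Re}\,s\ge-\delta$, and no $\hat A_i$ has an eigenvalue there.

Let $\Phi(s)$ be a component of $(s+1)z_{ij}(s)$. It is proper, has degree at most $Cl$, and is analytic in ${\rm Re}\,s\ge-\delta$. By (\ref{z}), the function $p\,(s+1)^{-n}\Phi$ is bounded by $Cl\cW(l)$ in ${\rm Re}\,s\ge0$ and by $C^l$ in ${\rm Re}\,s\ge-\delta$. By the three-lines theorem it is bounded by $Cl\cW(l)$ in ${\rm Re}\,s\ge-\delta/l$.

Take discs of radius $\delta/l$ about the roots of $p_+$. On their boundaries, and on the imaginary axis outside them, $|p\,(s+1)^{-n}|\ge c\,l^{-\mu}$. The maximum principle in these discs now gives $\|\Phi\|_\infty\le Cl^{\mu+1}\cW(l)$.

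The impulse response of a strictly proper $f\in\cR$ of degree $m$ has $L^1$ norm at most $2m\|f\|_\infty$ \cite[Chapter 4]{zdg}. So $\Phi$ is the transform of a measure of total variation at most $Cl\|\Phi\|_\infty$. The corresponding component of $z_{ij}(t)$ is the convolution of this measure with $e^{-t}$. Summing over the components,
\[
\sup_t\|z(t)\|+\int_0^\infty\|z(t)\|\,dt\le Cl^{\mu+3}\cW(l).
\]
The response to $u_1$ is the convolution of $u_1$ with the free response from $x_1(0)=b_1$, $\tilde x_i(0)=0$ $(i>1)$. For this initial state $\|z(0)\|\le C$, and 1) follows.

2) The column $(s+1)^{1-n}g_j$ vanishes neither in ${\rm Re}\,s\ge0$ nor at infinity. Since $\cR$ is a principal ideal domain, it has a left inverse $\ell_j$ over $\cR$. Put
\[
Z_{ij}=-(s+1)T_{ij}\theta_j\theta_i^{-1}\ell_j,\qquad
Q_i=\Bigl((s+1)^n+\sum_jZ_{ij}g_i\Bigr)\Big/p .
\]
We have $Z_{ij}g_i\equiv Z_{ij}g_j\theta_i/\theta_j=-(s+1)^nT_{ij}$. By (\ref{row}), the factor $p_+$ cancels in $Q_i$. So $Q_i$ and the entries of $Z_{ij}$ form a uniform family, and $Q_i(\infty)=1$.

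Realize the row $[\,1-Q_i,\ (Z_{ij})_j\,]$ by companion forms, with state matrix $F_i^\circ$. These realizations have bounded orders and coefficients and a common stability margin. Close the loop
\[
v_i=(1-Q_i)v_i+\sum_jZ_{ij}z_{ij}.
\]
Since $1-Q_i$ is strictly proper, this is a controller (\ref{ctrl}), with $\pi_i=Q_i\det(sI-F_i^\circ)$ and $k_{ij}=Z_{ij}\det(sI-F_i^\circ)$. Hence $\chi_i=(s+1)^n\det(sI-F_i^\circ)$. The control is admissible and its weights are the given $T_{ij}$. $\blacksquare$

\hd{Proof of Proposition 5.} {\it Lanes and links.} In each core fix $\nu$ disjoint periodic paths, called lanes. A link from lane $a$ to lane $b\ne a$ is a path that starts on $a$, ends on $b$, and has no other vertex on a lane. By Lemma 2, the links define a strongly connected digraph on the lanes of a core. Choose one link for each arc of this digraph. Take a common period $\Pi\ge R$ of all lanes so large that every {\it slot} $[m\Pi,(m+1)\Pi)$ contains a translate of each chosen link that joins the same lanes.

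We first assign provisional weights $T_{ij}^\circ$; those not mentioned are zero. A lane vertex normally puts weight $1$ on its lane edge, so that a signal $Y_a$ passes along lane $a$ unchanged. In each slot and each core, one link from $a$ to $b$ may be activated. Its interior vertices then put weight $1$ on their link edges. Its first vertex puts weight $f$ on its lane edge and $f'$ on its link edge. The slot performs the operation
\begin{equation}\label{basic}
Y_a\leftarrow fY_a+f'Y_b,\qquad\mbox{where we require }f+f'\in1+h\cR .
\end{equation}

{\it Instructions.} The invertible operations (\ref{basic}) with constant $f,f'$ generate the group $\{U\in GL_\nu(\R):U\one=\one\}$. Indeed, they include $\exp(tE_{ab})$ for linked pairs, where $E_{ab}=e_a(e_b-e_a)^T$. For distinct $a,b,c$ we have $[E_{ab},E_{bc}]=E_{ac}-E_{ab}$. By strong connectivity the generated Lie algebra consists of all matrices with zero row sums (this computation is known; see \cite{cbb}). So we obtain all elements of the group with positive determinant, and $f=-1$ gives the rest.

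Number the lanes so that there is a link from $2$ to $1$, and put $y=Y_1$, $\eta_a=Y_{a+1}-Y_1$. On this link, (\ref{basic}) performs the first two instructions in (\ref{ins}) for $a=1$. Permutations of the auxiliary registers and the shears $\omega\leftarrow\omega+\eta_a$ are constant matrices fixing $\one$, so they are available too. For a unit $u$, the sequence
\[
\eta_a\leftarrow u\eta_a,\qquad\omega\leftarrow\omega+\eta_a,\qquad\eta_a\leftarrow u^{-1}\eta_a
\]
adds $u\eta_a$ to $\omega$. To add $f\eta_a$, use it with $u=f+\Lambda$ and then with $u=-\Lambda$. The coefficients of a program are uniformly bounded in a half-plane ${\rm Re}\,s\ge-\delta$, so for a large constant $\Lambda$ the functions $(f+\Lambda)^{\pm1}$ form a uniform family.

Thus each instruction takes at most $\nu_0$ slots, where $\nu_0$ depends only on $G$ and $\nu$. Give each instruction exactly $\nu_0$ slots. A tick then occupies $\kappa=\nu_0B\Pi$ consecutive agents.

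{\it The control.} Run the program in every core, starting from a slot boundary $i_1$ beyond which $G$ and $\hat G$ agree. An agent $i\ge i_1$ that is on no lane and no active link puts weight $1$ on the first edge of a shortest path to the lanes, chosen periodically. These paths have bounded length, by Lemma 2 and periodicity. An agent with $1<i<i_1$ puts weight $1$ on any one of its edges. Finally put
\[
T_{ij}=\tau^{i-j}T_{ij}^\circ .
\]
These weights are strictly proper, form a uniform family and satisfy (\ref{row}). Proposition 4 gives an admissible control, which is of finite type or periodic in the stated cases.

We have $W_{ij}=\tau^{i-j}W_{ij}^\circ$, where $W^\circ_{ij}$ is the path sum for the provisional weights. A path of nonzero weight reaches a lane, or a vertex below $i_1$, in a bounded number of steps. After reaching a lane it stays on the lanes and active links of one core until it passes below $i_1$, and it crosses slot boundaries only along lanes. Therefore $W^\circ_{ij}$ is a combination, with boundedly many bounded coefficients, of the entries of a product $U_k\cdots U_{k'+1}$ (possibly empty) with $0\le i-j-\kappa(k-k')\le C$. This proves (\ref{prog}). $\blacksquare$

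\hd{Proof of Theorem 1.} All the negative statements are in Proposition 3. For the constructions, Proposition 4 shows that it is enough to bound $\cW(l)$. If $\mu=0$, take all weights zero. If $\mu=1$, put the weight $\varphi$ on the edges $(i,\max L_i)$ and zero elsewhere. In both cases the control is periodic and $\cW(l)=1$.

Let $\mu\ge2$. In each construction below, $\nu$ and $B$ depend only on $\mu$. Proposition 5 then fixes $\kappa$, and we put $\alpha=\alpha_0^\kappa$, so that $\sigma=\varphi^\kappa\alpha$. Unused places in a tick are filled with identity instructions.

\smallskip
{\it A periodic program for $w\ge\mu$.} Take $\nu=\mu$, $B=3\mu$ and $\psi=\alpha-1$. The function $\psi$ vanishes at the roots of $q$, so $\psi^\mu\in h\cR$. Introduce the coordinates $V_0=y$ and $V_j=\psi V_{j-1}+\eta_j$, $1\le j<\mu$. Let $U$ be the map $V_j\mapsto\alpha^{-1}(V_j+V_{j+1})$, where $V_\mu=0$. In the registers it reads
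\begin{align*}
y'&=y+\alpha^{-1}\eta_1,\qquad \eta_j'=\alpha^{-1}(\eta_j+\eta_{j+1})\quad(1\le j\le\mu-2),\\
\eta_{\mu-1}'&=\alpha^{-1}\Bigl(\eta_{\mu-1}-\psi^\mu y-\sum_{j=1}^{\mu-1}\psi^{\mu-j}\eta_j\Bigr).
\end{align*}
Carry out the first line in the order written. Since $\alpha$ is a unit, the old $\eta_j$ and $y-y'$ are then $\cR$-linear combinations of the current auxiliary registers. So $\eta'_{\mu-1}$ is a combination of the current registers in which the main register has coefficient $-\alpha^{-1}\psi^\mu\in h\cR$. It takes $\mu$ more instructions, and $U$ fits in one tick. In the coordinates $V_j$, the matrix $\sigma U$ is $\varphi^\kappa$ times a unipotent Jordan block. By (\ref{phi}), $\|(\sigma U)^k\|_\infty=O(k^{\mu-1})$. This proves 1).

\smallskip
{\it A program for $w\ge2$.} Take two registers $y,\eta$ and $B=2\mu+2$. Since $\sigma\in1+h\cR$ and $\mu\ge2$, on the axis $|\sigma|\le1+C|1-\varphi|^2$. By (\ref{phi}), a sufficiently high power $\beta$ of $\varphi$ therefore satisfies $\|\sigma\beta\|_\infty\le1$. Also $\|\beta\|_\infty\le1$ and $(1-\beta)^\mu\in h\cR$.

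The program consists of blocks $m=1,2,\ldots$ Write $(1+t+\cdots+t^{m-1})^\mu=\sum_ic_it^i$, so that $0\le c_i\le m^\mu\le2^{\mu m}$. Block $m$ is:
\begin{itemize}
\item $\eta\leftarrow0$, and then $\eta\leftarrow\eta+(1-\beta)^\mu y$;
\item $m$ times, $\eta\leftarrow2^\mu\eta$;
\item for $i=0,\ldots,\mu(m-1)$: $y\leftarrow y-2^{-\mu m}c_i\eta$, and then $\eta\leftarrow\beta\eta$;
\item $\eta\leftarrow0$.
\end{itemize}
The coefficients form a uniform family. The block has at most $Bm$ instructions, and we give it $m$ ticks. With the factors $\sigma$ included, its matrix is
\[
{\rm diag}\bigl(\sigma^m(1-(1-\beta^m)^\mu),\,0\bigr).
\]
Its norm is at most $2^\mu$, because $|1-(1-t)^\mu|\le2^\mu|t|$ for $|t|\le1$. A product in (\ref{prog}) consists of $O(\sqrt l)$ whole blocks and $O(\sqrt l)$ further ticks, each of bounded norm. So $\cW(l)\le e^{C\sqrt l}$, which proves 2).

\smallskip
{\it A program with finitely many different instructions for $w\ge3$.} Take three registers $y,\eta,\zeta$. For $k\in\Z$ let
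\[
a(k)=\sum_{j=0}^{\mu-1}\binom{\kappa k+j-1}{j}(1-\varphi)^j
\]
be the truncated binomial series of $\varphi^{-\kappa k}$. Then $a(k)-\alpha^k\in h\cR$. Hence
\[
b(k)=\frac{a(k)a(-k)-1}{h},\qquad\gamma(k)=\frac{\alpha^{-1}a(k+1)-a(k)}{h}
\]
lie in $\cR$ for all $k\in\Z$. They are polynomials in $k$ of degrees at most $2\mu-2$ and $\mu-1$, and by interpolation their coefficients lie in $\cR$. Put
\[
\mathbf c(k)=(a(k),\,h,\,0)^T,\qquad\mathbf r(k)=(a(-k),\,-b(k),\,0),\qquad\mbox{so that}\quad\mathbf r(k)\mathbf c(k)=1 .
\]

The program again consists of blocks. A block that begins after $k\ge0$ ticks lasts $m^2$ ticks, where $m$ is the least positive integer with $m^2\ge\log_2(k+2)$. Its first part is
\[
\zeta\leftarrow0,\quad\zeta\leftarrow\zeta+a(k)\eta-hy,\quad y\leftarrow y-b(k)\zeta,\quad\eta\leftarrow\eta-a(-k)\zeta,\quad\zeta\leftarrow0 .
\]
Since $1+hb(k)=a(k)a(-k)$, the matrix of this part is the projector $\mathbf c(k)\mathbf r(k)$. The second part is
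\[
y\leftarrow y+\Theta\eta,\qquad\eta\leftarrow\alpha^{-m^2}\eta,\qquad\mbox{where}\quad\Theta=\sum_{i=0}^{m^2-1}\alpha^{-i}\gamma(k+i).
\]
The sum telescopes to $h\Theta=\alpha^{-m^2}a(k+m^2)-a(k)$. So the second part maps $\mathbf c(k)$ to $\alpha^{-m^2}\mathbf c(k+m^2)$. With the factor $\sigma^{m^2}$ included, the matrix of the block is
\begin{equation}\label{block}
\varphi^{\kappa m^2}\,\mathbf c(k+m^2)\,\mathbf r(k).
\end{equation}

We must write the block with $O(m^2)$ instructions from a finite set, with a constant that depends only on $\mu$. Let $\mathcal F$ consist of $0$, $1$, $2$, $1/2$, $\alpha^{\pm1}$, the coefficients of the polynomials $a(t)$, $b(t)$, $\gamma(t_0+t_1+t_2)$, and the negatives of all these. We use only coefficients from $\mathcal F$. A {\it shear by $f$} adds $\pm f$ times an auxiliary register to another register and leaves everything else unchanged. Its cost is the number of instructions used.

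(a) For $f\in\mathcal F$ and an integer $N\ge0$, a shear by $Nf$ costs $O(\log(N+2))$. Double the source repeatedly, add $\pm f$ times it at each binary digit $1$ of $N$, and then halve it back. Hence the first part of the block costs $O(\log(k+2))=O(m^2)$.

(b) Let $e\in\{1,m\}$, and let $N_i$ be integers with $0\le N_i\le m^{2\mu}$. A shear by $\sum_{i<m}N_i\alpha^{-ei}$ costs $O(m\log(m+1)+em)=O(m^2)$. Alternate (a) with $e$ multiplications of the source by $\alpha^{-1}$, and restore the source at the end by multiplications by $\alpha$.

(c) Products are formed by the commutator identity used by Ben-Or and Cleve \cite{bc}. The sequence
\[
y\leftarrow y-f\zeta,\qquad\zeta\leftarrow\zeta+f'\eta,\qquad y\leftarrow y+f\zeta,\qquad\zeta\leftarrow\zeta-f'\eta
\]
adds $ff'\eta$ to $y$ and changes nothing else. The same holds with $\eta$ and $\zeta$ exchanged. Applying this twice, a shear of $y$ by a product of three factors costs at most four times the sum of the costs of the factors.

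Now write $\Theta=\sum_{i,j<m}\alpha^{-i-mj}\gamma(k+i+mj)$ and expand $\gamma$. This gives at most $\mu^3$ terms
\[
(fk^{r_0})\Bigl(\sum_{i<m}i^{r_1}\alpha^{-i}\Bigr)\Bigl(\sum_{j<m}(mj)^{r_2}\alpha^{-mj}\Bigr),\qquad f\in\mathcal F,\quad r_0+r_1+r_2<\mu .
\]
By (a)--(c), each term costs $O(m^2)$. Multiplication by $\alpha^{-m^2}$ costs $m^2$. None of these counts depends on $\kappa$. So the block has at most $Bm^2$ instructions, with a number $B$ that is fixed before $\kappa$, as required.

Since $\mathbf r(k)\mathbf c(k)=1$, the product of the matrices (\ref{block}) over consecutive blocks from tick $k'$ to tick $k\le l$ equals $\varphi^{\kappa(k-k')}\mathbf c(k)\mathbf r(k')$. Its norm is $O(l^{3\mu})$. Any product in (\ref{prog}) consists of at most one such product and $O(\log l)$ further ticks, each of bounded norm. Hence $\cW(l)\le l^C$. Together with 1), which covers $w=\mu=2$, this proves 3). $\blacksquare$

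\hd{Proof of Proposition 6.} For $\mu=0$ take $v_i=0$. Otherwise write $p_+=q_1\cdots q_\mu$, where $q_k$ is the product of the factors $s-\lambda$ over the distinct roots of multiplicity at least $k$. As in (\ref{phi}), the function $\varphi_k=q_k'/(q_k+q_k')$ lies in $\cR$ and has $\|\varphi_k\|_\infty\le1$. Define $T_m$ and a monic Hurwitz polynomial $\chi$ by
\[
1-\sum_{m=1}^\mu T_mt^m=\prod_{k=1}^\mu(1-\varphi_kt),\qquad\chi=\frac p{p_+}\prod_{k=1}^\mu(q_k+q_k').
\]
Each $\chi T_m$ is a polynomial of degree less than $n$. By controllability it equals $-K_m\adj(sI-A)b$ for a constant row $K_m$. Setting $t=1$ gives $\chi=p+\sum_m\chi T_m$, so $\chi_i=\chi$ for all $i>1$. The weights between followers are $T_{i,i-m}=T_m$. Therefore $W_{ij}$ is the coefficient of $t^{i-j}$ in $\prod_k(1-\varphi_kt)^{-1}$, and $\cW(l)\le l^{\mu-1}$. Apply Proposition 4. $\blacksquare$

\section{Conclusion}

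For internally stable periodic formations with one leader and single-input linear agents, we have found when an admissible control can avoid exponential amplification of errors. The leader must have no eigenvalue with positive real part. The width of the graph must be at least $\mu$ for periodic controls, and at least $\min(\mu,2)$ in general. The need for a wider graph as the agents acquire more integrators is therefore a consequence of periodicity. Once periodicity is dropped, width three gives polynomial amplification with finitely many different controllers.

Several questions remain open. For $w=2<\mu$ we do not know whether polynomial amplification is attainable, and we do not claim that $e^{C\sqrt l}$ is optimal. The degrees of the polynomial bounds have not been optimized. The aperiodic controls use dynamic controllers and exact agent models; whether static controllers can achieve the same is not settled here. Agents with several inputs and graphs with directed cycles have not been considered.

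\end{document}
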